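\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,natbib,hyperref}

\newcommand{\ac}{\mathbf{a}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}_0}
\newcommand{\K}{\mathcal{K}}
\newcommand{\e}{\mathbf{e}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Sharp Convergence Rates of Generalized Continuous-Time Models\\ for Nesterov's Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Park, Cho and Yang proved that two families of accelerated flows, with arbitrary Bregman geometry and arbitrary lookahead, converge at the rate $e^{-\beta(t)}$ under the scaling condition $0<\dot\beta\le e^\alpha$. We determine the worst-case behavior of these flows. First, we replace $e^{-\beta(t)}$ by $1/\tau(t)$, where $\tau(t)=\int_0^te^{\alpha+\beta}$. The gain can be a power of $t$, and for the convex model we also remove the restriction $\dot\beta\le e^\alpha$. Second, we show that the new bound is within a factor of two of the worst case for every schedule satisfying the scaling condition, and that the constant two is optimal. For the uniformly convex model, these lower bounds hold whenever the lookahead is less than one. Third, for the convex model with arbitrary coefficients, we characterize all attainable curves of objective values by an explicit family of linear inequalities. This reduces performance estimation over all objectives, geometries and dimensions to a linear program in one scalar function of time.
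\end{abstract}

\section{Introduction}

The accelerated gradient method of \citet{nesterov1983} is often studied through ordinary differential equations (ODEs), where a convergence proof reduces to differentiating an energy. The Bregman Lagrangian flows of \citet{wibisono2016} and \citet{wilson2021} extend this approach to a general geometry and to general coefficient functions $\alpha$ and $\beta$. \citet{park2024} enlarged the class further by evaluating the gradient at a lookahead point. Their main theorem gives the rate $e^{-\beta(t)}$ for every model in the class that satisfies a scaling condition.

That theorem does not say whether the rate is correct. In general it is not. The energy argument compares the trajectory only with the minimizer, and it discards the slack in the scaling condition. We recover what is lost by also comparing the trajectory with its own past.

\subsection{Contributions}

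Let $\E$ be the initial energy and let $\tau(t)=\int_0^te^{\alpha+\beta}$. Under the hypotheses of \citet{park2024}, we improve their bound
\[
f(X(t))\le\frac{\E}{e^{\beta(t)}}
\qquad\text{to}\qquad
f(X(t))\le\frac{\E}{\max\{e^{\beta(t)},\ e^{\beta(0)}+\frac12\tau(t)\}} .
\]
For example, if $e^\alpha=(1+t)^{-1/4}$ and $e^\beta=(1+t)^{1/2}$, the rate improves from $t^{-1/2}$ to $t^{-5/4}$. Our results are the following.

\begin{itemize}
\item We prove the bound above for both models, for every geometry and every measurable lookahead. For the convex model, a version of it holds for every nondecreasing $\beta$ (Theorem~\ref{thm:main}).
\item We give a matching lower bound for each individual schedule satisfying the scaling condition, and we show that $\frac12$ cannot be replaced by a larger constant (Theorem~\ref{thm:lower}).
\item We describe, up to uniform approximation, all functions $t\mapsto f(X(t))$ that the convex model can produce. This requires no condition relating $\alpha$ and $\beta$ (Theorem~\ref{thm:char}).
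\item We obtain sharp constants when $\dot\beta e^{-\alpha}$ is constant (Section~\ref{sec:ex}), and we determine which rates of time-reparametrized gradient flow extend to a general lookahead (Section~\ref{sec:time}).
\end{itemize}

If $\dot\beta\equiv e^\alpha$, the two bounds coincide, and our lower bound shows that no improvement is possible.

\subsection{Related work}

\citet{su2016} derived the ODE limit of Nesterov's method, and \citet{krichene2015} extended it to mirror descent. Later analyses in Bregman geometry include \citet{wibisono2016}, \citet{wilson2021}, \citet{kim2023a} and \citet{toyoda2024}. For general geometries they use energies of the same type as \citet{park2024}, which give the rate $e^{-\beta}$ for the models considered here.

The closest upper bounds that we know are Euclidean and have no lookahead. \citet{attouch2017} obtained the rate $o(1/\tau)$ on each fixed problem for inertial systems with time-dependent damping. Their hypothesis corresponds to a strict margin $\dot\beta\le\lambda e^\alpha$ with $\lambda<1$. For damping $\rho/t$ with $\rho>3$, \citet{suh2022} reduced the constant of \citet{su2016} from quadratic to linear in $\rho$. Our main bound needs neither a margin nor a Euclidean structure, and Proposition~\ref{prop:ratio} extends the constant of \citet{suh2022} to all geometries and lookaheads. Other Euclidean results concern subcritical damping \citep{attouch2019}, point convergence \citep{jang2025}, and exact exponents of the heavy-ball flow \citep{pasechnyuk2026}.

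Our upper bounds use estimate functions \citep{nesterov2018,diakonikolas2019}. The idea of using earlier iterates as comparison points comes from last-iterate analyses of subgradient methods \citep{shamir2013,zamani2023}. One of our inequalities, \eqref{eq:square} below, is an integrated, time-dependent form of the decay of the energy $f(X)+\mu D_g(X,Z)$ used by \citet{xu2026}.

Performance estimation was introduced by \citet{drori2014} and adapted to Euclidean ODEs by \citet{moucer2023} and \citet{kim2023b}. \citet{dragomir2022} treated discrete Bregman methods and found that their worst cases are limits of smooth instances approaching nonsmooth ones. Our constructions follow that principle. The new step in Theorem~\ref{thm:char} is the explicit elimination of all unknowns other than the objective values.

\section{Preliminaries}

\subsection{Convex optimization and Bregman divergences}

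Let $f:\R^n\to\R$ be convex with Lipschitz gradient and unique minimizer $0$, and let $f(0)=0$. Let $g:\R^n\to\R$ be strictly convex and $C^1$, and write
\[
D_g(y,x)=g(y)-g(x)-\langle\nabla g(x),y-x\rangle .
\]
We call $f$ \emph{$\mu$-uniformly convex with respect to $g$} if $D_f\ge\mu D_g$. Our upper bounds use neither the Lipschitz property nor the uniqueness of the minimizer.

\subsection{Generalized ODE models}

Let $\alpha$ be continuous, let $\beta$ be $C^1$, and let $\ac:[0,\infty)\to[0,1]$ be measurable. Both models of \citet{park2024} have the form
\[
\dot X=e^{\alpha}(Z-X),\qquad Y=X+\ac(Z-X),\qquad X(0)=Z(0)=x_0 .
\]
For convex $f$, the remaining equation is
\begin{equation}\label{C}\tag{G-ODE-C}
\tfrac{d}{dt}\nabla g(Z)=-e^{\alpha+\beta}\nabla f(Y).
\end{equation}
For $f$ that is $\mu$-uniformly convex with respect to $g$, where $\mu>0$, it is
\begin{equation}\label{UC}\tag{G-ODE-UC}
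\tfrac{d}{dt}\nabla g(Z)=-\dot\beta\,\big(\nabla g(Z)-\nabla g(Y)\big)-\tfrac{e^{\alpha}}{\mu}\nabla f(Y).
\end{equation}
In a solution, $Z$ is continuous, $\nabla g(Z)$ is locally absolutely continuous, and the last equation holds almost everywhere.

An \emph{instance} consists of $n,f,g,x_0$ and a solution. It is \emph{regular} if $g$ is strongly convex with Lipschitz gradient. In that case the model is a Lipschitz ODE in $(X,\nabla g(Z))$, so its solution exists globally and is unique. All our lower bounds use regular instances.

Set
\[
B(t)=e^{\beta(t)},\qquad B_0=B(0),\qquad
w(t)=\exp\int_0^te^{\alpha},\qquad \tau(t)=\int_0^te^{\alpha+\beta}.
\]
Let $\omega$ be the measure $dw$ plus a unit atom at $0$. Then $\omega([0,t])=w(t)$, and $X$ is an average of $Z$:
\begin{equation}\label{eq:avg}
w(t)X(t)=\int_{[0,t]}Z\,d\omega .
\end{equation}
Put $\D=D_g(0,x_0)$ for \eqref{C} and $\D=\mu B_0D_g(0,x_0)$ for \eqref{UC}. The initial energy is $\E=\D+B_0f(x_0)$. Theorem 3.1 of \citet{park2024} gives $f(X(t))\le\E/B(t)$ when
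\begin{equation}\label{eq:scaling}
0<\dot\beta\le e^\alpha,\qquad \beta(t)\to\infty .
\end{equation}
For a given model and given $\alpha,\beta,\ac$, the best possible bound of this kind is
\[
W(t)=\sup\{f(X(t))/\E:\ \text{instances with }x_0\ne0\}.
\]

\section{Sharp Convergence Rates of the Generalized Models}

\subsection{Linear inequalities for the objective values}

For $v\in C^1([0,T])$, write $\phi=v+e^{-\alpha}\dot v$, so that
\begin{equation}\label{eq:phi}
\phi\,d\tau=v\,d\tau+B\,dv,\qquad \phi\,dw=d(wv).
\end{equation}
We call a pair $(v,\D)$ \emph{admissible} if $v\ge0$ and, for every $t\in[0,T]$ and every nonincreasing $\kappa:[0,T]\to[0,T]$,
\begin{align}
&\int_0^t\phi\,d\tau\le\D,\label{P1}\tag{P1}\\
&\int_0^tw(\sigma(r))\,\big[v(\sigma(r))-\phi(r)\big]\,d\tau(r)\ge0,
\qquad \sigma(r)=\min\{r,\kappa(r)\}.\label{P2}\tag{P2}
\end{align}

\begin{proposition}\label{prop:ineq}
Let $v=f(X)$ along a solution on $[0,T]$.
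\begin{enumerate}
\item[(i)] For \eqref{C} with arbitrary coefficients, $(v,\D)$ is admissible.
\item[(ii)] For \eqref{UC} with $0\le\dot\beta\le e^\alpha$, \eqref{P1} holds, and \eqref{P2} holds for every constant $\kappa$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:ineq}. Inequality \eqref{P1} alone yields the bound $\E/B(t)$. The additional information is in \eqref{P2}, which does not involve the minimizer.

\subsection{Convergence rate}

Our first main result uses the truncated coefficients
\[
\bar\beta(t)=\beta(0)+\int_0^t\min\{\dot\beta,e^\alpha\},\qquad
\bar B=e^{\bar\beta},\qquad \bar\tau(t)=\int_0^te^{\alpha+\bar\beta}.
\]
Under \eqref{eq:scaling}, these are simply $\beta$, $B$ and $\tau$.

\begin{theorem}\label{thm:main}
Consider a solution of \eqref{C} with $\dot\beta\ge0$, or of \eqref{UC} with $0\le\dot\beta\le e^\alpha$. Then
\begin{equation}\label{eq:main}
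f(X(t))\le\frac{\E}{\max\{\bar B(t),\ B_0+\frac12\bar\tau(t)\}}\qquad\forall t\ge0 .
\end{equation}
Moreover, if $f(X(t))>0$, then $\Lambda=\E/f(X(t))$ satisfies
\begin{equation}\label{eq:fine}
\Lambda+\bar B(t)\Big(1+\log\frac{\Lambda}{\bar B(t)}\Big)\ge2B_0+\bar\tau(t).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. For \eqref{UC}, the restriction $\dot\beta\le e^\alpha$ cannot be dropped. Indeed, take $f=g=x^2/2$, $\mu=1$, $\ac=\alpha=0$ and $\beta=\lambda t$. The model becomes $\ddot X+(1+\lambda)\dot X+X=0$, whose decay exponent tends to zero as $\lambda\to\infty$.

\subsection{Matching lower bounds}

\begin{theorem}\label{thm:lower}
The following hold for \eqref{C}. They also hold for \eqref{UC} provided that $\ac<1$ almost everywhere.
\begin{enumerate}
\item[(i)] For all $\alpha,\beta,\ac$ and all $t>0$,
\[
W(t)\ge\frac1{\min\{B_0+\tau(t),\ B_0w(t)\}} .
\]
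\item[(ii)] For every $C<2$, there are $\alpha,\beta$ satisfying \eqref{eq:scaling} and a time $T$ such that $W(T)>C/\tau(T)$ when $\ac\equiv0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The schedule in (ii) alternates rapidly between $\dot\beta=e^\alpha$ and $\dot\beta\approx0$. The objective oscillates at the same frequency and is small whenever the scaling condition has slack, so that almost no energy is dissipated.

\begin{corollary}\label{cor:rate}
\begin{enumerate}
\item[(i)] Let $0\le\dot\beta\le e^\alpha$, and for \eqref{UC} let $\ac<1$ almost everywhere. Then
\[
\frac1{B_0+\tau(t)}\le W(t)\le\frac1{B_0+\frac12\tau(t)} .
\]
If $\tau(t)/B(t)\to\infty$, then $\tau(t)W(t)\to1$.
\item[(ii)] For \eqref{C} with $\dot\beta\ge e^\alpha$, we have $W(t)=1/(B_0w(t))$.
\item[(iii)] For \eqref{C} with $\dot\beta\ge0$, we have $W(t)\to0$ if and only if $\int_0^\infty e^\alpha=\infty$.
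\end{enumerate}
\end{corollary}

\begin{proof}
All lower bounds come from Theorem~\ref{thm:lower}(i), and the upper bound in (i) is \eqref{eq:main}. If $\Lambda\le\tau$, then \eqref{eq:fine} gives $\Lambda\ge\tau-B(1+\log(\tau/B))$. This proves the limit in (i). For (ii), note that $\bar B=B_0w$. For (iii), note that $\bar\tau(t)\ge B_0\int_0^te^\alpha$.
\end{proof}

Thus, in the setting of (i), the rate $e^{-\beta}$ has the correct order exactly when $\tau=O(e^\beta)$.

\section{Attainable Objective Curves}

Our second main result is a converse of Proposition~\ref{prop:ineq}(i). It shows that \eqref{P1} and \eqref{P2} are the only constraints on the objective values of the convex model.

\begin{theorem}\label{thm:char}
Let $\alpha$ and $\beta$ be arbitrary, let $v\in C^1([0,T])$, and let $\D\ge0$. The following are equivalent.
\begin{enumerate}
\item[(a)] The pair $(v,\D)$ is admissible.
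\item[(b)] For every $\varepsilon>0$, there is a regular instance of \eqref{C} with $\ac\equiv0$ such that
\[
\max_{[0,T]}|f(X)-v|\le\varepsilon,\qquad D_g(0,x_0)\le\D+\varepsilon .
\]
\item[(c)] For every $\varepsilon>0$, the inequalities in (b) hold for some lookahead $\ac$ and some instance of \eqref{C}.
\end{enumerate}
Consequently, for \eqref{C},
\begin{equation}\label{eq:LP}
\sup_{\ac}W(T)=\sup\{v(T):(v,\D)\text{ is admissible and }\D+B_0v(0)\le1\},
\end{equation}
and the supremum over $\ac$ is attained at $\ac\equiv0$.
\end{theorem}

The proof is in Appendix~\ref{app:char}. The next result, proved in Appendix~\ref{app:lift}, transfers lower bounds to the uniformly convex model.

\begin{proposition}\label{prop:lift}
Let $\mu,T>0$ and let $\ac<1$ almost everywhere. Fix a regular instance of \eqref{C} with $x_0\ne0$. There is a sequence of regular instances of \eqref{UC}, with the same coefficients and one more dimension, whose objective curves converge to $f(X)$ uniformly on $[0,T]$ and whose constants $\D$ converge to $D_g(0,x_0)$.
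\end{proposition}

\section{Relationships with Existing ODE Models}\label{sec:ex}

For $g=\frac12\|\cdot\|^2$ and $\ac\equiv0$, \eqref{C} reads $\ddot X+(e^\alpha-\dot\alpha)\dot X+e^{2\alpha+\beta}\nabla f(X)=0$. We name each schedule below after this special case, but the bounds hold for all $g$ and $\ac$.

\subsection{Constant and slowly vanishing damping}

Let $e^\alpha=(1+t)^{-\theta}$ and $e^\beta=(1+t)^{2\theta}$ with $0\le\theta\le\frac12$. The damping is asymptotic to $t^{-\theta}$. The theorem of \citet{park2024} gives $O(t^{-2\theta})$ for $\theta>0$, and it does not cover the heavy-ball case $\theta=0$. Corollary~\ref{cor:rate} gives the exact asymptotics
\[
W(t)\sim(1+\theta)\,t^{-1-\theta}.
\]

\subsection{The ODE model of \citet{su2016}}

\begin{proposition}\label{prop:ratio}
Let $\dot\beta=\lambda e^\alpha$ for a constant $\lambda\in(0,1]$. Then both models satisfy
\[
f(X(t))\le e^{-\beta(t)}\big(\lambda\D+B_0f(x_0)\big).
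\]
For each $t>0$, the ratio of the two sides can be made arbitrarily close to one, provided in the case of \eqref{UC} that $\ac<1$ almost everywhere.
\end{proposition}

The proof is in Appendix~\ref{app:ratio}. Damping $\rho/(t+t_0)$ with $\rho\ge3$ and $t_0>0$ corresponds to $e^\alpha=(\rho-1)/(t+t_0)$, $e^\beta=(t+t_0)^2/(\rho-1)^2$ and $\lambda=2/(\rho-1)$. For \eqref{C} we obtain
\[
f(X(t))\le\frac{2(\rho-1)D_g(0,x_0)+t_0^2f(x_0)}{(t+t_0)^2}.
\]
The bound $\E/B(t)$ has $(\rho-1)^2$ in place of $2(\rho-1)$.

\section{Connections to Gradient Flow}\label{sec:time}

When $\ac\equiv1$, the variable $Z$ follows a mirror flow with reparametrized time. In that case \citet[Corollary 6.2]{park2024} obtain $f(Z)=O(1/\tau)$ for \eqref{C} and $f(Z)=O(1/w)$ for \eqref{UC}. They point out that their argument does not reach other lookaheads.

Our results decide what happens for those lookaheads under \eqref{eq:scaling}. The rate $1/\tau$ holds for $f(X)$ with every $\ac$, by Theorem~\ref{thm:main}. The rate $1/w$ does not extend as a uniform guarantee. For $\alpha=0$, $\beta=\lambda t$ with $0<\lambda<1$, and any $\ac<1$, Theorem~\ref{thm:lower} gives $W(t)\ge\lambda e^{-\lambda t}$ for \eqref{UC}, whereas $1/w(t)=e^{-t}$. In particular, the hypothesis $\ac<1$ in that theorem cannot be omitted.

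\section{Concluding Remarks}

Under the scaling condition, the worst-case rate of the generalized models is $1/(B_0+\tau)$ up to an optimal factor of two, with the proviso $\ac<1$ in the uniformly convex case. For the convex model, \eqref{eq:LP} gives the exact worst case for arbitrary $\alpha$ and $\beta$.

Our lower bounds allow the instance, including $g$, to depend on the time horizon. A fixed geometry or a fixed problem may therefore converge faster. When $\dot\beta-e^\alpha$ changes sign, we do not claim that the explicit bound \eqref{eq:main} is sharp. We also leave open an analogue of Theorem~\ref{thm:char} for \eqref{UC}.

\appendix
\section{Proofs}

We repeatedly use Abel's inequality. Let $k$ be bounded and measurable, and let $\theta\ge0$ be nonincreasing and integrable on $(s,t)$. Then
\begin{equation}\label{eq:abel}
\int_s^rk\le c\quad\forall r\in[s,t]
\qquad\Longrightarrow\qquad
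\int_s^t\theta k\le c\,\sup\theta ,
\end{equation}
where the right side is $0$ if $c=0$. This follows by integrating over the level sets of $\theta$.

\subsection{Proof of Proposition~\ref{prop:ineq}}\label{app:ineq}

For \eqref{C}, set $\mu=0$ and $c(t)=1$. For \eqref{UC}, set $c(t)=\mu B(t)$. Define
\begin{align*}
\ell_r(z)&=f(Y(r))+\langle\nabla f(Y(r)),z-Y(r)\rangle+\mu\dot\beta(r)e^{-\alpha(r)}D_g(z,Y(r)),\\
\Phi_t(z)&=c(0)D_g(z,x_0)+\int_0^t\ell_r(z)\,d\tau(r).
\end{align*}
The hypotheses give $\ell_r\le f$. At a fixed time $r$, the function $k(u)=f(X+u(Z-X))$ is convex, so
\begin{equation}\label{eq:look}
\ell_r(Z(r))\ge k(\ac)+(1-\ac)k'(\ac)\ge k(0)+k'(0)=\phi(r).
\end{equation}

The function $\Phi_t$ is $c(t)g$ plus an affine function, with coefficients absolutely continuous in $t$. Integrating the equation for $\frac d{dt}\big(c\,\nabla g(Z)\big)$ gives
\[
\nabla\Phi_t(z)=c(t)\big(\nabla g(z)-\nabla g(Z(t))\big).
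\]
Hence $Z(t)$ minimizes $\Phi_t$. Let $\Psi(t)$ be the minimum value. For $s<t$, minimality gives
\[
\int_s^t\ell_r(Z(t))\,d\tau(r)\le\Psi(t)-\Psi(s)\le\int_s^t\ell_r(Z(s))\,d\tau(r).
\]
The $\ell_r$ are uniformly Lipschitz on bounded sets, and $Z$ is continuous. Summing over fine partitions therefore yields
\begin{equation}\label{eq:Psi}
\Psi(t)=\int_0^t\ell_r(Z(r))\,d\tau(r).
\end{equation}
Now \eqref{P1} follows from \eqref{eq:look} and $\Psi(t)\le\Phi_t(0)\le\D$.

We first prove \eqref{P2} for constant $\kappa$, for both models. Let $G(t)=\Phi_t(X(t))-\Psi(t)$, so that $G(0)=0$. Almost everywhere, by convexity of $\Phi_t$,
\[
\dot G=\dot\tau\big(\ell_t(X)-\ell_t(Z)\big)+e^\alpha\langle\nabla\Phi_t(X),Z-X\rangle
\le\dot\tau(v-\phi)-e^\alpha G .
\]
Thus $w(s)G(s)\le\int_0^sw(v-\phi)\,d\tau$. For $s\le t$, we deduce that
\begin{align*}
0&\le w(s)\big(\Phi_t(X(s))-\Psi(t)\big)
=w(s)G(s)+w(s)\int_s^t\big(\ell_r(X(s))-\ell_r(Z(r))\big)\,d\tau(r)\\
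&\le\int_0^sw(v-\phi)\,d\tau+w(s)\int_s^t\big(v(s)-\phi(r)\big)\,d\tau(r).
\end{align*}
This is \eqref{P2} for $\kappa\equiv s$. Constants larger than $t$ give the same inequality as $s=t$.

Now consider \eqref{C} and a general $\kappa$. Here $\ell_r$ is affine. By \eqref{eq:avg}, \eqref{eq:look} and $\ell_r\le f$, the left side of \eqref{P2} is at least
\[
\int_0^t\int_{[0,\sigma(r)]}\big(\ell_r(Z(u))-\ell_r(Z(r))\big)\,d\omega(u)\,d\tau(r).
\]
For fixed $u$, the set $\{r\le t:\sigma(r)\ge u\}$ is empty or is an interval with endpoints $u$ and some $s\ge u$. By \eqref{eq:Psi}, the $r$-integral over this interval equals $\Phi_s(Z(u))-\Psi(s)\ge0$. Fubini's theorem completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use \eqref{P1} and the case $\kappa\equiv T$ of \eqref{P2}. By \eqref{eq:phi}, the latter reads
\begin{equation}\label{eq:square}
\int_0^twB\,dv\le0 .
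\end{equation}
Apply \eqref{eq:abel} with the nonincreasing function $\theta=e^{\bar\beta-\beta}$, which has $\theta(0)=1$. It shows that \eqref{P1} and \eqref{eq:square} remain true when $\beta$ is replaced by $\bar\beta$. We may therefore drop the bars and assume that $0\le\dot\beta\le e^\alpha$. Then $d(\tau-B)\ge0$, and integration by parts turns \eqref{P1} into
\begin{equation}\label{eq:energy}
B(t)v(t)+\int_0^tv\,d(\tau-B)\le\E .
\end{equation}
In particular, $v\le\E/B$.

Introduce the running average
\[
M(t)=\frac1{w(t)B(t)}\Big(B_0v(0)+\int_0^tv\,d(wB)\Big).
\]
By \eqref{eq:square}, $M\ge v$. Hence
\begin{equation}\label{eq:Mdot}
\dot M=-(e^\alpha+\dot\beta)(M-v)\le0 .
\end{equation}
Since $d(wB)\le2B\,dw$ and $v\le\E/B$, we also have $M\le2\E/B$.

Fix $T$ with $V=v(T)>0$, and let $\Lambda=\E/V$. On $[0,T]$ we have $M\ge V$. Put $q=1-v/M\in[0,1]$, so that $v/V\ge1-q$. Then \eqref{eq:energy} gives
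\begin{equation}\label{eq:deficit}
\Lambda\ge B_0+\tau(T)-\int_0^Tq\,d(\tau-B).
\end{equation}
By \eqref{eq:Mdot}, $q\,d(\tau+B)=-B\,d\log(M/V)$. Integrating by parts and using $M(T)\ge V$, we obtain
\[
\int_0^Tq\,d(\tau-B)\le B_0\log\frac{v(0)}V+\int_0^T\log\frac{Me^{-2q}}V\,dB .
\]
We claim that $Me^{-2q}\le\E/B$. If $q\le\frac12$, then $e^{-2q}\le1-q$, so $Me^{-2q}\le v\le\E/B$. If $q>\frac12$, then $Me^{-2q}\le M/2\le\E/B$. It follows that
\[
\int_0^Tq\,d(\tau-B)\le B_0\log\frac\Lambda{B_0}+\int_{B_0}^{B(T)}\log\frac\Lambda b\,db
=B(T)\Big(1+\log\frac\Lambda{B(T)}\Big)-B_0 .
\]
Together with \eqref{eq:deficit}, this proves \eqref{eq:fine}. Since $1+\log x\le x$, we get $2\Lambda\ge2B_0+\tau(T)$. We already know that $\Lambda\ge B(T)$, so \eqref{eq:main} follows. \qed

\subsection{Proof of Theorem~\ref{thm:char}}\label{app:char}

Clearly (b) implies (c). The functions $B$ and $w(\sigma)B$ have bounded variation. Hence, by \eqref{eq:phi} and integration by parts, \eqref{P1} and \eqref{P2} are preserved under uniform convergence of $v$. Proposition~\ref{prop:ineq} then shows that (c) implies (a). Formula \eqref{eq:LP} follows from Proposition~\ref{prop:ineq}, the implication (a)$\Rightarrow$(b), and homogeneity. It remains to prove (a)$\Rightarrow$(b).

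\paragraph{Step 1: Discretization.}
Let $\gamma=v(0)-\phi(0)$. Taking $\kappa\equiv0$ and $t\downarrow0$ in \eqref{P2} gives $\gamma\ge0$. Since $w(s)v(s)=\gamma+\int_{[0,s]}\phi\,d\omega$, inequality \eqref{P2} reads
\begin{equation}\label{eq:double}
\gamma\tau(t)+\int_0^t\int_{[0,\sigma(r)]}\big(\phi(u)-\phi(r)\big)\,d\omega(u)\,d\tau(r)\ge0 .
\end{equation}
For a grid $0=t_0<\dots<t_{N+1}=T$, let $I_j=[t_j,t_{j+1})$, with $T$ included in $I_N$. Put $\omega_j=\omega(I_j)$ and $\tau_j=\tau(t_{j+1})-\tau(t_j)$. Given $\eta>0$, choose the grid so that its mesh is at most $\eta$, the oscillation of $\phi$ on each cell is at most $\eta$, and $\tau_0\le\eta\tau_1$. Set
\[
\gamma'=(1+\eta)(\gamma+2\eta w(T)),\qquad
\phi_0=\phi(0)+\eta+\gamma',\qquad \phi_j=\phi(t_j)+\eta\quad(j\ge1),
\]
and let $c_j(i)=\tau_j\sum_{k=0}^i\omega_k(\phi_k-\phi_j)$. We claim that
\begin{equation}\label{eq:stairs}
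\sum_{j=1}^mc_j\big(\min\{j-1,\kappa_j\}\big)\ge0
\end{equation}
for $1\le m\le N$ and all integers $\kappa_1\ge\dots\ge\kappa_m\ge0$.

We may assume that $\kappa_1\le N$. Use \eqref{eq:double} with $t=t_{m+1}$, with $\kappa=T$ on $I_0$, and with $\kappa=t_{\kappa_j+1}$ on $I_j$ for $1\le j\le m$. Replacing $\phi$ by $\phi(t_j)$ on each $I_j$ changes the double integral by at most $2\eta w(T)\tau(t_{m+1})$. The result is the sum in \eqref{eq:stairs} with $\gamma'$ omitted from $\phi_0$. That sum is therefore at least
\[
-(\gamma+2\eta w(T))\,\tau(t_{m+1})\ge-\gamma'(\tau_1+\dots+\tau_m).
\]
Restoring $\gamma'$ adds $\gamma'\omega_0\tau_j\ge\gamma'\tau_j$ to the $j$th term, which proves the claim.

\paragraph{Step 2: Construction of the gradients.}
For $m\ge1$ and $i\ge0$, let $S_m(i)$ be the minimum of the sum in \eqref{eq:stairs} subject to $\kappa_m\ge i$. Put $S_m(-1)=0$ and $S_0\equiv0$. By \eqref{eq:stairs}, each $S_m$ is nondecreasing on $\{-1,0,1,\dots\}$. It equals $\sum_{j=1}^mc_j(j-1)$ for $i\ge m-1$. The choice $\kappa_m=i$ shows that
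\[
S_m(i)\le S_{m-1}(i)+c_m(i)\qquad(0\le i\le m-1),
\]
with equality for $i=m-1$. Define
\[
\Gamma_{mk}=\frac{S_m(k)-S_m(k-1)}{\omega_k}\ge0,\qquad
L_{jk}=\phi_j+\frac{\Gamma_{jk}-\Gamma_{j-1,k}}{\tau_j}\quad(0\le k<j\le N).
\]
Since $\Gamma_{kk}=0$, telescoping gives
\begin{align}
&\sum_{k=0}^i\omega_k(\phi_k-L_{jk})\ge0&&(0\le i<j),\ \text{with equality for }i=j-1,\label{eq:A}\\
&\sum_{j=k+1}^m\tau_j(L_{jk}-\phi_j)\ge0&&(0\le k<m\le N).\label{eq:B}
\end{align}

These conditions are linear and homogeneous in $(\phi_j,L_{jk})$. We obtain a second solution as follows. Take $\phi'_k=N-k$ and $L'_{jk}=\phi'_k$. Then, for $j\ge2$, subtract $1/(2\omega_0)$ from $L'_{j0}$ and add $1/(2\omega_{j-1})$ to $L'_{j,j-1}$. For this solution \eqref{eq:B} is strict, and \eqref{eq:A} is strict for $i<j-1$. After adding a small positive multiple of it, we may assume the same strict inequalities for $(\phi_j,L_{jk})$.

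Let $j(t)$ be the index of the cell containing $t$, and set
\[
\bar\phi(t)=\phi_{j(t)},\qquad
\bar v(t)=\frac1{w(t)}\int_{[0,t]}\bar\phi\,d\omega,\qquad
\bar\Psi(t)=\int_0^t\bar\phi\,d\tau .
\]
We have $\bar\phi\ge\phi$ and $\bar\phi(0)>\phi(0)+\gamma$, so $\bar v>v\ge0$. If $\eta$ and the added multiple are small enough, then $|\bar v-v|<\varepsilon/2$ on $[0,T]$. By \eqref{P1}, we can also ensure that $\bar\Psi<\bar\D:=\D+\varepsilon/2$.

\paragraph{Step 3: A polyhedral instance.}
Choose $K>\max_j|\phi_j|$. For $j\ge1$, complete $L_j$ to a vector of $\R^{N+1}$ by setting $L_{jj}=\phi_j$ and $L_{jk}=-K$ for $k>j$. Put $L_0=L_1$. Conditions \eqref{eq:A} and \eqref{eq:B} give $L_{10}=\phi_0>\phi_1$. Hence, for every $j\ge0$,
\begin{equation}\label{eq:upper}
L_{jj}=\phi_j,\qquad L_{jk}<\phi_j\quad(k>j).
\end{equation}
Let $\e_0,\dots,\e_N$ be the standard basis, and define
\begin{gather*}
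f_0(x)=\max\{0,\langle L_1,x\rangle,\dots,\langle L_N,x\rangle\},\qquad
h_0(p)=\max\{0,p_0,\dots,p_N\},\\
\bar X(t)=\frac1{w(t)}\int_{[0,t]}\e_{j(u)}\,d\omega(u),\qquad
\bar P_k(t)=\bar\D-\bar\Psi(t_k)-\int_{t_k}^tL_{j(r),k}\,d\tau(r).
\end{gather*}

We determine the active terms in both maxima. First,
\[
\bar\D-\bar\Psi(t)-\bar P_k(t)=\int_{t_k}^t\big(L_{j(r),k}-\bar\phi(r)\big)\,d\tau(r).
\]
This expression is affine in $\tau(t)$ on each cell, and it vanishes on $[t_k,t_{k+1}]$. It is positive at earlier times by \eqref{eq:upper}, and at later times by the strict form of \eqref{eq:B}. Second, for $i\ge1$,
\[
w(t)\big(\bar v(t)-\langle L_i,\bar X(t)\rangle\big)=\int_{[0,t]}\big(\bar\phi(u)-L_{i,j(u)}\big)\,d\omega(u).
\]
This expression is affine in $w(t)$ on each cell. It vanishes on $[t_i,t_{i+1}]$, and also on $I_0$ when $i=1$. It is positive elsewhere, by \eqref{eq:A} and the choice of $K$.

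Consequently, $h_0(\bar P)=\bar\D-\bar\Psi>0$ and $f_0(\bar X)=\bar v>0$, and $(\bar X,\bar P)$ solves
\begin{equation}\label{eq:incl}
\dot X\in e^\alpha\big(\partial h_0(P)-X\big),\qquad
\dot P\in-\dot\tau\,\partial f_0(X),\qquad X(0)=\e_0,\quad P(0)=\bar P(0).
\end{equation}

This solution is unique among absolutely continuous ones. Suppose that another solution agrees with it up to a time $s<T$. If $s\notin\{t_1,\dots,t_N\}$, then $f_0$ and $h_0$ are affine near the current state, so the agreement continues. If $s=t_j$, then for a short time the selected subgradient $G$ of $f_0$ lies in the segment $[L_{j-1},L_j]$. By \eqref{eq:upper} and \eqref{eq:B}, both endpoints satisfy $G_{j-1}>G_j$. Thus $P_j-P_{j-1}$ increases strictly from zero, and $\partial h_0(P)=\{\e_j\}$ just after $t_j$. For $j\ge2$, it follows that
\[
\tfrac d{dt}\langle L_j-L_{j-1},wX\rangle=\dot w\,(\phi_j+K)>0,
\]
so $G=L_j$ just after $t_j$. For $j=1$ this is automatic, since $L_0=L_1$. In either case the agreement continues.

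\paragraph{Step 4: Smoothing.}
For $\delta>0$, let
\[
f_\delta(x)=\min_y\Big\{f_0(y)+\frac{\|x-y\|^2}{2\delta}\Big\}+\frac\delta2\|x\|^2 .
\]
Define $h_\delta$ from $h_0$ in the same way, and let $g_\delta$ be the convex conjugate of $h_\delta$. All three functions are strongly convex with Lipschitz gradients. Both $f_\delta$ and $h_\delta$ attain their minimum value $0$ at the origin.

Consider \eqref{C} for $(f_\delta,g_\delta)$, with $\ac\equiv0$ and $x_0=\nabla h_\delta(\bar P(0))$. As $\delta\to0$, we have $x_0\to\e_0$ and
\[
D_{g_\delta}(0,x_0)=h_\delta(\bar P(0))\to\bar\D .
\]
The gradients of $f_\delta$ and $h_\delta$ at $x$ are bounded by $C+\delta\|x\|$, with $C$ independent of $\delta$. By Gronwall's inequality, the curves $(X_\delta,P_\delta)$, where $P_\delta=\nabla g_\delta(Z_\delta)$, are uniformly bounded and uniformly Lipschitz.

Take a subsequence along which these curves converge uniformly and their derivatives converge weakly. Since $f_\delta\to f_0$ and $h_\delta\to h_0$ locally uniformly, the subgradient inequalities, integrated over any time interval, pass to the limit. The limit therefore solves \eqref{eq:incl} and equals $(\bar X,\bar P)$. Hence $f_\delta(X_\delta)\to\bar v$ uniformly, and (b) holds for a sufficiently small $\delta$. \qed

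\subsection{Proof of Proposition~\ref{prop:lift}}\label{app:lift}

Subtracting an affine function from $g$, we may assume that $g(0)=0$ and $\nabla g(0)=0$. Let $g^*$ be its conjugate. Choose $\varrho>\max_{[0,T]}\|\nabla g(Z)\|$, and then choose $R$ such that $2g(\nabla g^*(p))<R$ for $\|p\|\le\varrho$. The set
\[
\K=\{(x,\xi)\in\R^{n+1}:g(x)\le\xi\le R-g(x)\}
\]
is a compact, strictly convex body containing $0$. Let $\mathcal C$ be the open cone $\{m(p,-1):m>0,\ \|p\|<\varrho\}$. For $Q=m(p,-1)\in\mathcal C$, the unique maximizer of $\langle Q,\cdot\rangle$ on $\K$ is
\[
\zeta(Q)=\big(\nabla g^*(p),\,g(\nabla g^*(p))\big).
\]

For $0<\delta\le1$ and $z=(x,\xi)$, define
\[
\hat g_\delta(z)=\frac{\operatorname{dist}(z,\K)^2}{2\delta}+\frac\delta2\|z\|^2,\qquad
\hat f_\delta(z)=f(x)+\mu\hat g_\delta(z).
\]
These functions define a regular instance of \eqref{UC}. Denote its solution by $(\hat X_\delta,\hat Y_\delta,\hat Z_\delta)$, and set
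\[
Q_\delta=\mu B\,\nabla\hat g_\delta(\hat Z_\delta),\qquad N_\delta=\nabla\hat g_\delta(\hat Y_\delta).
\]
Choose the initial point so that $Q_\delta(0)=(\nabla g(x_0),-1)$. Writing $Y_\delta$ for the first $n$ coordinates of $\hat Y_\delta$, we have
\begin{equation}\label{eq:Q}
\dot Q_\delta=-\dot\tau\,(\nabla f(Y_\delta),0)-\mu(\dot\tau-\dot B)N_\delta .
\end{equation}

\paragraph{Compactness.}
Let $\Pi$ be the projection onto $\K$, so that $\nabla\hat g_\delta(z)=(z-\Pi z)/\delta+\delta z$. Since $0\in\K$, we have $\langle z-\Pi z,z\rangle\ge0$. The convex function $\chi(z)=\operatorname{dist}(z,\K)/\delta+\delta\|z\|$ therefore satisfies
\[
\tfrac12\chi\le\|\nabla\hat g_\delta\|\le\chi .
\]
The points $\hat X_\delta(t)$ and $\hat Y_\delta(t)$ are averages of earlier values of $\hat Z_\delta$. So $\chi$ is at most $C\max_{r\le t}\|Q_\delta(r)\|$ at both points, with $C$ independent of $\delta$. Also $\|z\|\le C+\chi(z)$. Gronwall's inequality applied to \eqref{eq:Q} now bounds $Q_\delta$, $\dot Q_\delta$ and $N_\delta$ uniformly. Moreover, all three curves stay within $O(\delta)$ of $\K$.

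Along a subsequence, $Q_\delta\to Q$ uniformly and $N_\delta\to N$ weakly. Let $[0,T')$ be the maximal interval in $[0,T]$ of this form on which $Q\in\mathcal C$. The point $\Pi\hat Z_\delta$ maximizes $\langle Q_\delta/(\mu B)-\delta\hat Z_\delta,\cdot\rangle$ on $\K$. Hence $\hat Z_\delta\to\hat Z:=\zeta(Q)$ pointwise and boundedly on $[0,T')$. The curves $\hat X_\delta$ and $\hat Y_\delta$ converge to the corresponding averages $\hat X$ and $\hat Y$, and \eqref{eq:Q} passes to the limit. For $z\in\K$, we have
\[
\langle N_\delta,z-\hat Y_\delta\rangle\le\hat g_\delta(z)=O(\delta).
\]
Thus $N$ is normal to $\K$ at $\hat Y$ almost everywhere on $[0,T')$.

\paragraph{Identification of the limit.}
Suppose that $\hat Z$ were constant on some interval $[0,s]$ with $s>0$. Then $\hat Y=\hat Z=(x_0,g(x_0))$ there. Both $Q$ and $N$ would lie on the normal line at this point, which is spanned by $(\nabla g(x_0),-1)$. The limit of \eqref{eq:Q} would put $(\nabla f(x_0),0)$ on the same line. This forces $\nabla f(x_0)=0$, contradicting $x_0\ne0$.

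Therefore, for $0<t<T'$, the point $\hat X(t)$ is an average of a nonconstant continuous curve in $\K$. By strict convexity it lies in the interior of $\K$. So does $\hat Y(t)$ whenever $\ac(t)<1$. Hence $N=0$ almost everywhere.

The last coordinate of $Q$ is thus identically $-1$, and the first $n$ coordinates solve \eqref{C}. Uniqueness gives $Q=(\nabla g(Z),-1)$ on $[0,T']$. This curve stays in $\mathcal C$, so $T'=T$. Since $\hat g_\delta(\hat X_\delta)=O(\delta)$, we conclude that $\hat f_\delta(\hat X_\delta)\to f(X)$ uniformly. Finally,
\begin{align*}
\mu B_0D_{\hat g_\delta}(0,\hat Z_\delta(0))
&=\langle Q_\delta(0),\hat Z_\delta(0)\rangle-\mu B_0\hat g_\delta(\hat Z_\delta(0))\\
&\to\langle\nabla g(x_0),x_0\rangle-g(x_0)=D_g(0,x_0).
\end{align*}
\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

By Proposition~\ref{prop:lift}, it suffices to treat \eqref{C} with regular instances.

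\paragraph{Part (i).}
Fix $T$. In one dimension, take
\[
f(x)=\sqrt{x^2+\delta^2}-\delta,\qquad
g(x)=\frac{\operatorname{dist}(x,[0,1])^2}{2\delta}+\frac\delta2x^2 .
\]
Since $|f'|\le1$, we have $g'(Z(t))\ge g'(x_0)-\tau(T)$ on $[0,T]$ for every lookahead.

First choose $x_0$ with $g'(x_0)=g'(1)+\tau(T)$. Then $Z\ge1$, and hence $X\ge1$, on $[0,T]$. As $\delta\to0$,
\begin{equation}\label{eq:stuck}
f(x_0)\to1,\qquad \D\to\tau(T),\qquad \liminf f(X(T))\ge1 .
\end{equation}
This gives $W(T)\ge1/(B_0+\tau(T))$.

Next choose $x_0=1$. Then $\D=\delta/2$ and $Z\ge-\delta\tau(T)$. By \eqref{eq:avg}, $X(T)\ge1/w(T)-\delta\tau(T)$. Letting $\delta\to0$ gives $W(T)\ge1/(B_0w(T))$.

\paragraph{Part (ii).}
Let $\alpha=0$ and $\beta(0)=0$, so that $w=e^t$ and $B_0=1$. Fix $0<\eta<\frac18$, and take $p>0$ small enough that
\[
2e^{(1/2+\eta)p}\ge1+e^p .
\]
Choose a smooth $p$-periodic function $y$ with values in $[0,1]$ such that
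\[
y=1\ \text{ on }[0,(\tfrac12+\eta)p],\qquad
y=0\ \text{ on }[(\tfrac12+2\eta)p,(1-\eta)p].
\]
By the choice of $p$, the integral of $e^r(2y(r)-1)$ over any initial part of a period is nonnegative. Hence
\begin{equation}\label{eq:y}
\int_0^se^r(2y(r)-1)\,dr\ge0\qquad\forall s\ge0 .
\end{equation}
Choose $\dot\beta$ continuous and $p$-periodic, with values in $(0,1]$, equal to $1$ wherever $y>0$, and with mean $\lambda\le\frac12+4\eta$. Then \eqref{eq:scaling} holds.

We claim that $v=y/B$ is admissible with $\D=0$. Since $v\,d(\tau-B)=0$, we have $\phi\,d\tau=dy$. So \eqref{P1} says that $y(t)\le1$, which is true.

For \eqref{P2}, let $s=\sup\{r\le t:\kappa(r)\ge r\}$. Then $\sigma(r)=r$ for $r<s$, and $\sigma(r)=\kappa(r)\le s$ for $s<r\le t$. The integral over $[0,s]$ equals
\[
\int_0^se^r\,(y\,dr-dy)=2\int_0^se^ry\,dr+1-e^sy(s).
\]
By $v\ge0$ and \eqref{eq:abel}, the integral over $(s,t]$ is at least
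\[
-\int_s^te^{\kappa(r)}\,dy(r)\ge-e^s(1-y(s)).
\]
The sum of these two expressions is the integral in \eqref{eq:y}. This proves the claim.

We have $\D+B_0v(0)=1$. Theorem~\ref{thm:char} with $T=Np$ therefore gives
\[
\tau(T)W(T)\ge\tau(T)v(T)=\int_0^Te^{\beta(r)-\beta(T)}\,dr\ge p\sum_{k=1}^Ne^{-k(1/2+4\eta)p}.
\]
Letting $N\to\infty$, then $p\to0$, and then $\eta\to0$, the right side tends to $2$. \qed

\subsection{Proof of Proposition~\ref{prop:ratio}}\label{app:ratio}

Fix $T>0$ and use the variable $\xi=w(r)/w(T)\in[\xi_0,1]$, where $\xi_0=1/w(T)$. Then $B=B(T)\xi^\lambda$ and $d\tau=\lambda^{-1}B(T)\,d(\xi^\lambda)$. Define $\psi(\xi)=\phi(r)$ for $\xi\ge\xi_0$, and $\psi(\xi)=v(0)$ for $0<\xi<\xi_0$. By \eqref{eq:phi}, $\int_0^\xi\psi=\xi v(r)$ for $\xi\ge\xi_0$. Set
\[
k(\xi)=\int_\xi^1\big(\psi(\xi)-\psi(\zeta)\big)\,d(\zeta^\lambda).
\]
By Fubini's theorem, \eqref{P2} with constant $\kappa$ says that $\int_0^ck\ge0$ for $c\in[\xi_0,1]$. Since $k$ is constant on $(0,\xi_0)$, the same holds for all $c\in[0,1]$.

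The function $m(\xi)=(1-\xi)/(1-\xi^\lambda)$ is bounded, nondecreasing and concave on $(0,1)$, with $m(0)=1$. This is trivial for $\lambda=1$. For $\lambda<1$, the standard integral formula for $\xi^\lambda$ gives
\[
J(\xi):=\frac1{m(\xi)}=\frac{\sin\pi\lambda}\pi\int_0^\infty\frac{u^\lambda\,du}{(1+u)(\xi+u)} .
\]
Here $J'<0$, and $JJ''\ge2(J')^2$ by the Cauchy--Schwarz inequality. Thus $m'>0$ and $m''\le0$.

Apply \eqref{eq:abel} to $-k$ with $\theta=m'$. Using Fubini's theorem and $m(\xi)(1-\xi^\lambda)=1-\xi$, we get
\[
0\le\int_0^1m'k\,d\xi
=\int_0^1\psi\,m'\,(1-\xi^\lambda)\,d\xi-\int_0^1\psi\,(m-1)\,d(\xi^\lambda)
=\int_0^1\psi\,d(\xi^\lambda)-\int_0^1\psi\,d\xi .
\]
Therefore, by \eqref{P1},
\[
v(T)\le\xi_0^\lambda v(0)+\frac\lambda{B(T)}\int_0^T\phi\,d\tau\le\frac{B_0v(0)+\lambda\D}{B(T)} .
\]
Since $B_0+\lambda\tau(T)=B(T)$, sharpness follows from \eqref{eq:stuck} and Proposition~\ref{prop:lift}. \qed

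\begin{thebibliography}{99}

\bibitem[Attouch and Cabot(2017)]{attouch2017}
H.~Attouch and A.~Cabot. Asymptotic stabilization of inertial gradient dynamics with time-dependent viscosity. \emph{Journal of Differential Equations}, 263:5412--5458, 2017.

\bibitem[Attouch et~al.(2019)]{attouch2019}
H.~Attouch, Z.~Chbani, and H.~Riahi. Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$. \emph{ESAIM: COCV}, 25:2, 2019.

\bibitem[Diakonikolas and Orecchia(2019)]{diakonikolas2019}
J.~Diakonikolas and L.~Orecchia. The approximate duality gap technique: A unified theory of first-order methods. \emph{SIAM Journal on Optimization}, 29:660--689, 2019.

\bibitem[Dragomir et~al.(2022)]{dragomir2022}
R.-A. Dragomir, A.~B. Taylor, A.~d'Aspremont, and J.~Bolte. Optimal complexity and certification of Bregman first-order methods. \emph{Mathematical Programming}, 194:41--83, 2022.

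\bibitem[Drori and Teboulle(2014)]{drori2014}
Y.~Drori and M.~Teboulle. Performance of first-order methods for smooth convex minimization: A novel approach. \emph{Mathematical Programming}, 145:451--482, 2014.

\bibitem[Jang and Ryu(2025)]{jang2025}
U.~Jang and E.~K. Ryu. Point convergence of Nesterov's accelerated gradient method: An AI-assisted proof. arXiv:2510.23513, 2025.

\bibitem[Kim and Yang(2023a)]{kim2023a}
J.~Kim and I.~Yang. Unifying Nesterov's accelerated gradient methods for convex and strongly convex objective functions. In \emph{ICML}, 2023a.

\bibitem[Kim and Yang(2023b)]{kim2023b}
J.~Kim and I.~Yang. Convergence analysis of ODE models for accelerated first-order methods via positive semidefinite kernels. In \emph{NeurIPS}, 2023b.

\bibitem[Krichene et~al.(2015)]{krichene2015}
W.~Krichene, A.~Bayen, and P.~L. Bartlett. Accelerated mirror descent in continuous and discrete time. In \emph{NeurIPS}, 2015.

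\bibitem[Moucer et~al.(2023)]{moucer2023}
C.~Moucer, A.~Taylor, and F.~Bach. A systematic approach to Lyapunov analyses of continuous-time models in convex optimization. \emph{SIAM Journal on Optimization}, 33:1558--1586, 2023.

\bibitem[Nesterov(1983)]{nesterov1983}
Y.~Nesterov. A method for solving the convex programming problem with convergence rate $O(1/k^2)$. \emph{Doklady Akademii Nauk SSSR}, 269:543--547, 1983.

\bibitem[Nesterov(2018)]{nesterov2018}
Y.~Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.

\bibitem[Park et~al.(2024)]{park2024}
C.~Park, Y.~Cho, and I.~Yang. Generalized continuous-time models for Nesterov's accelerated gradient methods. arXiv:2409.00913, 2024.

\bibitem[Pasechnyuk-Vilensky and Tak\'a\v{c}(2026)]{pasechnyuk2026}
D.~Pasechnyuk-Vilensky and M.~Tak\'a\v{c}. Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584, 2026.

\bibitem[Shamir and Zhang(2013)]{shamir2013}
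O.~Shamir and T.~Zhang. Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes. In \emph{ICML}, 2013.

\bibitem[Su et~al.(2016)]{su2016}
W.~Su, S.~Boyd, and E.~J. Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. \emph{Journal of Machine Learning Research}, 17:1--43, 2016.

\bibitem[Suh et~al.(2022)]{suh2022}
J.~J. Suh, G.~Roh, and E.~K. Ryu. Continuous-time analysis of accelerated gradient methods via conservation laws in dilated coordinate systems. In \emph{ICML}, 2022.

\bibitem[Toyoda et~al.(2024)]{toyoda2024}
M.~Toyoda, A.~Nishioka, and M.~Tanaka. A unified Euler--Lagrange system for analyzing continuous-time accelerated gradient methods. arXiv:2404.03383, 2024.

\bibitem[Wibisono et~al.(2016)]{wibisono2016}
A.~Wibisono, A.~C. Wilson, and M.~I. Jordan. A variational perspective on accelerated methods in optimization. \emph{Proceedings of the National Academy of Sciences}, 113:E7351--E7358, 2016.

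\bibitem[Wilson et~al.(2021)]{wilson2021}
A.~C. Wilson, B.~Recht, and M.~I. Jordan. A Lyapunov analysis of accelerated methods in optimization. \emph{Journal of Machine Learning Research}, 22(113):1--34, 2021.

\bibitem[Xu and Chen(2026)]{xu2026}
Z.~Xu and L.~Chen. Adaptive accelerated mirror descent in primal and dual spaces. arXiv:2606.02787, 2026.

\bibitem[Zamani and Glineur(2023)]{zamani2023}
M.~Zamani and F.~Glineur. Exact convergence rate of the last iterate in subgradient methods. arXiv:2307.11134, 2023.

\end{thebibliography}

\end{document}
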